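# Gradient fitting with higher order ℓ₁ regularization: sharp knot counts and a parity law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the univariate discrete functional with $\ell_2$ data fitting, $\ell_2$ gradient fitting of weight $\alpha>0$, and an $\ell_1$ penalty on the $m$-th differences. Didas, Setzer and Steidl showed that its minimizer and the solution of the associated contact problem are discrete splines with common knots, but did not bound the number of knots. We determine the worst case for data of length $N$ with at most $s\ge2$ knots, up to factors depending only on $m$. It is $s$ for $m=1$, of order $s\log(2+N/(s\sqrt{1+\alpha}))$ for $m=3$, and of order $s\log(2+N/s)$ for odd $m\ge5$. For even $m$ and $s\ge 2m-2$, all $N-m$ possible knots can occur, however small $\alpha$ is. For arbitrary data we find the sharp growth of the number of sign changes of the $m$-th difference. The parity law extends to fitting matrices that are positive polynomials in the discrete Laplacian. There the constants depend on the polynomial, and we assume $m\ge3$ in the odd case and a negative real zero of the polynomial in the even case.

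*Short title:* Knot counts in gradient fitting

*AMS Subject Classification:* 65K10, 41A15, 65D07, 39A12

*Key words:* higher order $\ell_1$ regularization, gradient fitting, contact problem, discrete splines with defect, variation diminishing, sparse representation.

## 1 Introduction

Regularization by an $\ell_1$ norm is used in denoising because it is expected to return solutions with few break points. To combine this with good behavior at edges, Didas, Setzer and Steidl [4] proposed to minimize

$$\frac12\|f-u\|_2^2+\frac\alpha2\|D_1f-D_1u\|_2^2+\beta\|D_mu\|_1 ,\tag{1}$$

where $D_m$ takes $m$-th differences. Their main result [4, Theorem 2.5, Corollaries 2.1 and 2.6] says that the minimizer $u$ is a discrete spline of order $m$, and that the solution $U$ of an equivalent contact problem is a discrete spline of order $2m$ with defect three. The knots of both are contact points. Since every vector is a discrete spline for some set of knots, this representation is informative only if there are few knots. Whether that is so is not decided in [4].

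For $\alpha=0$ the spline structure is due to Steidl, Didas and Neumann [14], and the method is now known as trend filtering [8, 15, 16]. Shape properties for the lowest orders go back to Mammen and van de Geer [9] and Davies and Kovac [3]. First order regularization creates no new jumps [1, 2], and explicit second order solutions are computed in [11]. Representer theorems [17] bound the number of knots by the number of measurements, which here is $N$. For $\alpha>0$ we know of no earlier bound below the trivial one, $N-m$.

In this paper we complete the structure theorem of [4] by a sharp count. Let $\alpha>0$, and let $f\in\mathbb R^N$ have at most $s\ge 2$ knots. The largest possible number of knots of $u$ and $U$ is as follows, where $\asymp$ hides factors depending only on $m$.

| order | largest number of knots |
|---|---|
| $m=1$ | $s$ |
| $m=3$ | $\asymp s\log\big(2+N/(s\sqrt{1+\alpha})\big)$ |
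| $m\ge5$ odd | $\asymp s\log(2+N/s)$ |
| $m$ even, $s\ge2m-2$ | $N-m$ |

Thus gradient fitting preserves sparsity up to a logarithm for odd $m$ and can destroy it for even $m$. The count rests on a result that needs no sparsity of $f$. The number of sign changes of $D_mu$ never exceeds that of $D_mf$ if $m\le2$, and for $m\ge3$ it grows at most by a logarithmic factor, which we determine uniformly in $\alpha$. We also show that the parity law persists for fitting terms of higher order, under the restrictions stated in the abstract. All results concern equidistant data in 1d.

Our proofs adapt classical tools. These are a Caccioppoli inequality with weighted interior seminorms as in elliptic theory [5], the Rolle type zero counting of spline theory [13], and a positivity theorem of Pólya [7]. The threshold $m=3$ resembles the onset of chattering at third order state constraints found by Robbins [12].

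Section 2 treats the functional (1). After fixing the notation in Subsection 2.1, we introduce a potential for the contact problem in Subsection 2.2. Sign changes are counted in Subsection 2.3 and knots in Subsection 2.4. Section 3 deals with fitting terms of higher order. Two elementary lemmas on differences are proved in the Appendix.

## 2 Data and gradient fitting

### 2.1 Discrete setting

Let $N>m\ge1$, $M:=N-m$ and $J:=\{0,\dots,M-1\}$. Let $D_m\in\mathbb R^{M,N}$ be the $m$-th forward difference matrix and $A:=I_N+\alpha D_1^TD_1$ with $\alpha>0$. Then (1) equals

$$\tfrac12(f-u)^TA(f-u)+\beta\|D_mu\|_1 .\tag{2}$$

Replacing $f$ by $f/\beta$, we assume $\beta=1$. For the unique minimizer $u$ we put

$$g:=D_mf,\qquad c:=D_mu,\qquad \Xi:=\operatorname{supp}c .$$

The elements of $\operatorname{supp}g$ and $\Xi$ are the *knots* of $f$ and $u$, in the sense of discrete splines [10]. We omit the index shifts used in [4].

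By $S(x)$ we denote the number of sign changes of a vector $x$ after deleting its zeros. A vector has *constant sign* if it is nonnegative or nonpositive. For $2\le s\le M$ we want to determine

$$\kappa(N,s):=\max\{\#\Xi:\ \#\operatorname{supp}g\le s\},\qquad \sigma(N,s):=\max\{S(c):\ S(g)<s\},$$

where the maxima are taken over $f\in\mathbb R^N$. For $m\ge3$ the answer involves

$$\Lambda_3(t):=\log\Big(2+\frac t{\sqrt{1+\alpha}}\Big),\qquad \Lambda_m(t):=\log(2+t)\quad(m\ge4).$$

For sequences on $\mathbb Z$ we write $D\varphi(j):=\varphi(j+1)-\varphi(j)$, $D^*\varphi(j):=\varphi(j-1)-\varphi(j)$ and $\Delta:=-D^*D$. Thus $D^{2k}\varphi(j)=\Delta^k\varphi(j+k)$. Intervals of indices consist of integers. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-0.6,0.6]$ and vanishes outside $[-0.7,0.7]$. In this section, constants $C$ and the constants in $\asymp$ depend only on $m$.

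### 2.2 Contact problem and its potential

The vector $u$ minimizes (2) if and only if $A(f-u)=D_m^TV$ for some $V\in\mathbb R^M$ with

$$\|V\|_\infty\le1,\qquad V(j)=\operatorname{sgn}c(j)\quad(j\in\Xi).\tag{3}$$

With $K:=(D_mA^{-1}D_m^T)^{-1}$ this gives $K^{-1}V=g-c$. Conversely, suppose that $V,c$ satisfy (3) and $K^{-1}V=g-c$. Then $u=f-A^{-1}D_m^TV$ is the minimizer, and $D_mu=c$. The spline with defect three in [4] is $U=Kc=Kg-V$, and its knot set is $\Xi$.

We extend $V$ to $\mathbb Z$ by

$$V=0\ \text{ on }[-m,-1]+N\mathbb Z,\qquad V(-m-1-j)=(-1)^mV(j),\qquad V(j+2N)=V(j).\tag{4}$$

The *potential* of $V$ is the unique $2N$-periodic solution $Z$ of $Z-\alpha\Delta Z=V$.

**Lemma 2.1** *For every $V\in\mathbb R^M$ we have $K^{-1}V=(-\Delta)^mZ$ on $J$. If $\|V\|_\infty\le1$, then $|Z|<1$ on $\mathbb Z$.*

**Proof.** By uniqueness, $Z$ has the reflection symmetry in (4). Hence $v:=(D^*)^mZ$ is $2N$-periodic with $v(-1-i)=v(i)$. On such sequences, restricted to $[0,N-1]$, the operator $-\Delta$ acts as $D_1^TD_1$. Moreover $(D^*)^mV=D_m^TV$ on $[0,N-1]$, because $V$ vanishes on $[-m,-1]$ and on $[M,N-1]$. Thus $Av=D_m^TV$, and $K^{-1}V=D_mv=(-\Delta)^mZ$ on $J$.

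At a maximum of $Z$ we have $Z=V+\alpha\Delta Z\le1$. If $Z(j)=1$, then $\Delta Z(j)\ge0$, so $Z(j\pm1)=1$. This would give $Z\equiv1\equiv V$, contrary to $V(-1)=0$. The lower bound follows in the same way. □

With $X:=V-Z$, the solution of our problem therefore satisfies

$$(-\Delta)^mZ=g-c\ \text{ on }J,\qquad X=-\alpha\Delta Z,\qquad |Z|<1,\qquad |X|\le2 .\tag{5}$$

In particular, $c(j)$ has the sign of $g(j)$ whenever $|g(j)|>4^m$. Choosing $g$ with $s$ large entries of alternating sign, we obtain

$$\kappa(N,s)\ge s,\qquad\sigma(N,s)\ge s-1 .\tag{6}$$

### 2.3 Sign changes of the solution

**Orders one and two.** For $\alpha=0$, statements like the first two below belong to the results on low orders cited in the Introduction.

**Lemma 2.2**

i) *If $m=1$, then $g(j)c(j)>0$ for all $j\in\Xi$.*

ii) *If $m=2$, then $S(c)\le S(g)$.*

iii) *Let $m=2$ and $x<x'$. If $c(x),c(x')>0$ and $g\ge0$ on $(x,x')$, then $c>0$ on $[x,x']$. The same holds with all signs reversed.*

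**Proof.** Put $W:=\Delta Z=(Z-V)/\alpha$. Since $|Z|<1$, we have $Wc<0$ on $\Xi$.

i) This follows from $g=c-W$.

ii) Here $\Delta W=g-c$ on $J$. Let $c(x)>0$, and let $I_x$ be the maximal interval in $J$ that contains $x$ and on which $W<0$. Then $c\ge0$ on $I_x$.

Suppose that $g\le0$ on $I_x$. Then $\Delta W\le0$ on $I_x$ and $\Delta W(x)<0$. By symmetry we may assume $W(x-1)<W(x)$. By concavity, $W(i-1)<W(i)<0$ for $i=x,x-1,\dots,0$. As $Z(-2)=Z(-1)$, we get

$$DV(x-1)=\sum_{i=-1}^{x-1}W(i)-\alpha DW(x-1)<0 .$$

Hence $V(x-1)>1$, which is impossible. So $g>0$ somewhere in $I_x$. The analogous statement holds for negative knots. The intervals belonging to a sequence of knots of alternating sign are disjoint and ordered in the same way. This proves ii).

iii) It suffices to exclude that $x'>x+1$ and $c\le0$ on $(x,x')$. In that case $\Delta W\ge0$ on $(x,x')$, so $W<0$ on $[x,x']$. Then $\Delta V=W-\alpha\Delta W<0$ on $(x,x')$, which forces $V>1$ there. □

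**An interior estimate.** For an interval $I\subset J$ and $j\in I$, let $d(j)$ be the distance from $j$ to $\mathbb Z\setminus I$.

**Lemma 2.3** *Let $m\ge3$, and let $g$ have constant sign on $I$. Then*

$$|DV(j)|\le\frac C{d(j)},\qquad |X(j)|\le\frac{C\alpha}{d(j)^2}\qquad(j\in I).$$

**Proof.** Assume $g\ge0$ on $I$, and put $y:=V-1$. By (3) we have $y\le0$ and $yc\ge0$. Hence

$$y\,(-\Delta)^mZ\le0\quad\text{on }I.\tag{7}$$

Put $w:=D^mZ$, so that $\alpha w(i)=-D^{m-2}X(i+1)$. Define

$$[\varphi]_k:=\max_{j\in I}d(j)^k|D^k\varphi(j)|,\qquad B_j:=\{i:|i-j|\le d(j)/2\},\qquad\gamma(d):=\frac{d^{3-2m}}{d^2+\alpha}.$$

Let $a$ be the maximum of $1$, of $[Z]_k$ for $k\le m-1$, and of $[X]_k$ for $k\le m-2$. Let

$$b^2:=\max_{j\in I}\ \frac1{\gamma(d(j))}\sum_{B_j}\big(w^2+\alpha(Dw)^2\big).$$

We show that $a\le C$. Since $1\le m-2$ and $2\le m-1$, this gives both assertions. (For $d(j)=1$ use $|X|\le4\alpha$.)

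*Step 1: for $0<\delta<1/(4m)$ we have $a\le C(\delta^{-m}+\delta^{1/2}b)$.* Fix $j\in I$ and write $d=d(j)$. If $d<1/\delta$, the bounds in (5) suffice. Otherwise put $h:=\lfloor\delta d\rfloor\ge\delta d/2$. We have

$$\sum_{B_j}(D^mZ)^2\le b^2d^{1-2m},\qquad\sum_{i\in B_j}\big(D^{m-1}X(i+1)\big)^2\le b^2d^{3-2m}.$$

Apply Lemma A.1 i) to $Z$ with $n=m$ and to $X$ with $n=m-1$, and use the Cauchy–Schwarz inequality. For $k<n$, this bounds $d^k$ times the $k$-th difference at $j$ by $C\big((d/h)^k+(h/d)^{n-k-1/2}b\big)$. The claim follows.

*Step 2: $b\le Ca$.* We may assume $b\ge a$. If $d=d(j)<100m$, the expression defining $b^2$ is at most $C$. Indeed, $(1+\alpha)|w|$ and $(1+\alpha)|Dw|$ are bounded by (5).

Let $d\ge100m$, and let $\|\cdot\|$ be the $\ell_2$ norm over $\{i:|i-j|\le3d/4\}$. On this set $d/4\le d(i)\le7d/4$, so it is covered by a bounded number of the sets $B_i$. With $\gamma=\gamma(d)$ we obtain

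$$\|w\|^2+\alpha\|Dw\|^2\le C\gamma b^2,\qquad\alpha\|w\|\le Ca\,d^{5/2-m}.\tag{8}$$

The second estimate uses $[X]_{m-2}\le a$. Since $\gamma\le d^{1-2m}$ and $a\le b$, these estimates imply $(d^2+\alpha)\|w\|\le Cb\,d^{5/2-m}$. That is,

$$\|w\|\le Cb\,\gamma\,d^{m-1/2}.\tag{9}$$

Multiply (7) by $\eta:=\chi((\cdot-j)/d)$ and sum by parts. The Leibniz rule gives

$$0\ge\sum D^m(\eta y)\,w=\sum_{k=0}^m\binom mk\sum_iD^{m-k}\eta(i+k)\,D^ky(i)\,w(i).\tag{10}$$

We have $D^my=w-\alpha\Delta w$. With $\tilde\eta:=\eta(\cdot+m)$, the term $k=m$ therefore equals

$$\sum\tilde\eta\,w^2+\alpha\sum\tilde\eta(\cdot+1)(Dw)^2+\alpha\sum D\tilde\eta\;w\,Dw .$$

For the other terms we use $|D^l\eta|\le Cd^{-l}$. On their supports, $|D^ky|\le Cad^{-k}$ for $k\le m-2$, and $|D^{m-1}y(i)|\le Cad^{1-m}+\alpha|Dw(i-1)|$. Thus (10) yields

$$\sum_{B_j}\big(w^2+\alpha(Dw)^2\big)\le C\big(a\,d^{1/2-m}\|w\|+\alpha d^{-1}\|w\|\,\|Dw\|\big).$$

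By (9), the first summand on the right is at most $C\gamma ab$. By (8) and (9), the second satisfies

$$d^{-1}(\alpha\|w\|)^{1/2}\,\|w\|^{1/2}\,\sqrt\alpha\,\|Dw\|\le C\gamma\,a^{1/2}b^{3/2}.$$

Taking the maximum over $j$ gives $b^2\le Ca^{1/2}b^{3/2}$, so $b\le Ca$.

Both $a$ and $b$ are finite. Choosing $\delta$ small in Step 1, we conclude that $a\le C$. □

**Lemma 2.4** *Let $m\ge3$, and let $g$ have constant sign on an interval $I\subset J$. Then $S(c|_I)\le C\Lambda_m(\#I)$.*

**Proof.** Between knots of opposite sign, $V$ changes by $2$. By Lemma 2.3, every subinterval $I'\subset I$ therefore satisfies

$$S(c|_{I'})\le\frac12\sum_{j\in I'}|DV(j)|\le C\sum_{j\in I'}\frac1{d(j)} .\tag{11}$$

With $I'=I$ this settles $m\ge4$.

Let $m=3$ and, say, $g\ge0$ on $I$. Then $\Delta^2X=\alpha(g-c)$ on $J$. Let $x<x'$ be successive positive knots in $I$ with a negative knot between them. Then $\Delta X$ is convex on $[x,x']$. At $x$ and $x'$ we have $\Delta V\le0$, and $|\Delta Z|\le2/\alpha$ holds everywhere. So $\Delta X\le2/\alpha$ at both end points, hence on $[x,x']$, and $\Delta V\le4/\alpha$ on $[x,x']$. Comparison with a parabola gives

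$$V(j)\ge1-\frac2\alpha(j-x)(x'-j)\qquad(x\le j\le x').$$

As $V$ takes the value $-1$ there, $x'-x\ge2\sqrt\alpha$.

Consequently, a subinterval of $I$ of diameter less than $2\sqrt\alpha$ contains at most two sign changes of $c$. The set $\{d<\sqrt\alpha\}$ is covered by two such subintervals. On its complement in $I$ we use (11). □

**Creation of sign changes.** The next lemma will be applied with two effective orders. These are $n=m$ at distances larger than $\sqrt\alpha$, and $n=m-1$ at smaller distances.

**Lemma 2.5** *Let $3\le n\le m$. Let $\varphi$ be a sequence with $|\varphi|\le H$ such that $(-\Delta)^n\varphi$ is a positive multiple of $g-c$ on $J$. There is an integer $Q=Q(m,H)\ge 2$ with the following property. Let $\ell\ge1$ be an integer, and let*

$$I_0:=[z-\ell,z+\ell],\qquad I_1:=[z-3Q\ell,z+3Q\ell]\subset J .$$

*Assume that*

- *$g|_{I_1}$ has at most two nonzero entries, all of them in $I_0$;*
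- *$S(c|_{I_0})\ge1$;*
- *$V-\varphi$ oscillates by at most $1$ on $I_0$.*

*Then $S(c|_{I_1})>S(c|_{I_0})$.*

**Proof.** Translate the indices so that $z=0$, and put $L:=Q\ell$ with $Q\ge32m$. Suppose that both numbers equal $\nu\ge1$. Let $\tau$ be the sign of the first nonzero entry of $c|_{I_0}$. It is also the first sign of $c|_{I_1}$, and $c$ has constant sign on each component of $I_1\setminus I_0$. Lemma A.1 ii) gives

$$|D^k\varphi(\pm2L)|\le C_0L^{-k}\qquad(1\le k<2n),$$

where $C_0=C_0(m,H)$. Put $\mu_k:=(2\ell)^{-1}(8L)^{1-k}$. Choose $Q$ so large that $C_0L^{-k}\le\mu_k/2$ for these $k$.

We claim that for $k=1,\dots,2n$ there are points $\xi_1<\dots<\xi_{\nu+k-1}$ in $[-2L,2L)$ with

$$(-1)^i\tau\,D^k\varphi(\xi_i)\ge\mu_k .\tag{12}$$

For $k=1$ take knots $x_0<\dots<x_\nu$ in $I_0$ with $V(x_i)=(-1)^i\tau$. Then $(-1)^i\tau(\varphi(x_i)-\varphi(x_{i-1}))\ge1$, and a suitable $\xi_i$ exists in $[x_{i-1},x_i)$.

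Assume (12) for some $k<2n$. Then $\xi_1>-2L$. Add the points $\xi_0:=-2L$ and $\xi_{\nu+k}:=2L$. For $i=1,\dots,\nu+k$ we have

$$(-1)^i\tau\big(D^k\varphi(\xi_i)-D^k\varphi(\xi_{i-1})\big)\ge\mu_k/2 .$$

So $[\xi_{i-1},\xi_i)$ contains a point where $(-1)^i\tau D^{k+1}\varphi\ge\mu_k/(8L)=\mu_{k+1}$. This proves the claim.

For $k=2n$ it shows that $c-g$ takes $\nu+2n-1$ values of alternating sign in $I_1$, the first of sign $(-1)^n\tau$. Prepend the entry $\tau$ to $(c-g)|_{I_1}$. The resulting vector has at least $\nu+2n-1$ sign changes if $n$ is odd, and at least $\nu+2n-2$ if $n$ is even. Since $n\ge3$, it has at least $\nu+5$ in both cases.

However, this vector differs in at most two entries from $(\tau,c|_{I_1})$, which has $\nu$ sign changes. Altering one entry adds at most two sign changes. This is a contradiction. □

**Theorem 2.6** *Let $\alpha>0$ and $2\le s\le N-m$. Then $\sigma(N,s)=s-1$ for $m=1,2$, and*

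$$\sigma(N,s)\asymp s\,\Lambda_m(N/s)\qquad\text{for }m\ge3 .$$

*The lower bounds are attained by data with at most $s$ knots.*

**Proof.** For $m\le2$ use Lemma 2.2 and (6). Let $m\ge3$ and $t:=N/s$.

If $S(g)<s$, then $J$ splits into $s$ intervals, some possibly empty, on which $g$ has constant sign. Lemma 2.4 and the concavity of $\Lambda_m$ give $S(c)\le s-1+Cs\Lambda_m(t)$. This is the upper bound.

For the lower bound we may assume, by (6), that $\Lambda_m(t)$ exceeds any given constant. In particular $N\ge2m$. With $T:=\lfloor t/4\rfloor$, the set $J$ contains $\lfloor s/2\rfloor$ disjoint blocks $[z-T,z+T]$. For an integer $1\le R\le T$ and a number $G>4^m$, put

$$g(z):=-G,\qquad g(z+R):=G$$

in each block, and $g:=0$ elsewhere. Then $c$ changes sign in each $[z-R,z+R]$. Let $Q:=Q(m,2)$. We use two choices of $R$.

*Large distances.* Let $R:=\lceil C_1\sqrt{1+\alpha}\,\rceil$, provided that this is at most $T$. We have $g\le0$ on $[z-T,z+R-1]$ and $g\ge0$ on $[z+1,z+T]$. Every $j$ with $|j-z|\le T/2$ satisfies $d(j)\ge R/2$ for one of these two intervals. By Lemma 2.3, $|V-Z|\le1/2$ at these points if $C_1$ is large. Apply Lemma 2.5 with $\varphi=Z$, $n=m$ and $\ell=R,\,3QR,\,(3Q)^2R,\dots$ Each block then contains at least

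$$\frac{\log(T/R)}{\log(3Q)}\tag{13}$$

sign changes of $c$.

*Small distances, $m\ge4$.* Let $R:=1$. From $|Z|\le1$ and $|\Delta Z|\le2/\alpha$ we get $|DZ|\le2/h+(h-1)/\alpha$ for every integer $h\ge1$. Taking $h=\lceil\sqrt\alpha\,\rceil$ gives $|DZ|\le3/\sqrt\alpha$. Hence $V-X=Z$ oscillates by at most $1$ on $[z-\ell,z+\ell]$ if $\ell\le\sqrt\alpha/6$. Moreover $(-\Delta)^{m-1}X=\alpha(g-c)$ on $J$. Apply Lemma 2.5 with $\varphi=X$, $n=m-1$ and $\ell=1,3Q,(3Q)^2,\dots$ Each block then contains at least

$$\frac{\log\min\{T,\sqrt\alpha\}}{\log(3Q)}\tag{14}$$

sign changes of $c$.

For $m=3$, the number (13) is at least $\Lambda_3(t)/C$. For $m\ge4$ we use (13) if $1+\alpha\le t$, and (14) otherwise. In both cases the numerator is at least $\frac12\log t-C$. Summation over the blocks completes the proof. □

### 2.4 Number of knots

It remains to count the knots between two sign changes. This is where the parity of $m$ enters.

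**Lemma 2.7** *Let $m$ be odd. An interval $I\subset J$ on which $g=0$ and $c$ has constant sign contains at most $2m^3$ knots of $u$.*

**Proof.** Assume $c\ge0$ on $I$. Put $Y:=1-Z>0$ and $y:=1-V=Y-\alpha\Delta Y$. The knots in $I$ are zeros of $y$. Since $m$ is odd, $\Delta^mY=-c\le0$ on $I$.

For $j\in I$ let $k(j)\in\{0,\dots,m-1\}$ be the smallest $k$ with $\Delta^{k+1}Y(j)\le0$. For $k=k(j)$ we have $\Delta^kY(j)>0$, and therefore

$$\Delta^ky(j)=\Delta^kY(j)-\alpha\Delta^{k+1}Y(j)>0 .\tag{15}$$

Fix $1\le k\le m-1$ and put $n:=2(m-k)$. There are no points $x_0<\dots<x_n$ in $I$ with $\Delta^kY(x_i)>0$ for even $i$ and $\Delta^kY(x_i)\le0$ for odd $i$. Otherwise Lemma A.2 would give a point of $I$ where $\Delta^mY>0$. So the indicator function of $\{\Delta^kY>0\}$ changes its value at most $n$ times on $I$.

Summing over $k$, we see that $I$ splits into at most $m^2$ intervals on which $k(j)$ is constant. On such an interval $y$ has at most $2k$ zeros. For $k=0$ this is (15). For $k\ge1$ it follows from (15) and Lemma A.2, applied to $-y$. □

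**Theorem 2.8** *Let $\alpha>0$ and $2\le s\le N-m$. The largest number of knots of the splines $u$ and $U$, for data with at most $s$ knots, satisfies the following.*

i) *For $m=1$ we have $\kappa(N,s)=s$.*

ii) *For odd $m\ge3$ we have $\kappa(N,s)\asymp s\,\Lambda_m(N/s)$.*

iii) *For even $m$ and $s\ge2m-2$ we have $\kappa(N,s)=N-m$.*

**Proof.** i) This follows from Lemma 2.2 i) and (6).

ii) The lower bound is contained in Theorem 2.6. Let $g$ have at most $s$ nonzero entries. Then $J\setminus\operatorname{supp}g$ splits into at most $s+1+S(c)$ intervals on which $c$ has constant sign. By Lemma 2.7,

$$\#\Xi\le s+2m^3\big(s+1+S(c)\big).$$

Since $S(g)<s$, Theorem 2.6 gives the upper bound.

iii) Take $V:=1$ on $J$, let $Z$ be its potential, and put $Y:=1-Z>0$. Then $\Delta Y=Y/\alpha$ on $J$. By induction, $\Delta^kY=\alpha^{-k}Y$ on $[k-1,M-k]$.

Put $g:=0$ on $J_0:=[m-1,M-m]$ and $g:=G>4^m$ at the remaining $2m-2$ indices. Define $c:=g-(-\Delta)^mZ$. Then $c>0$ on $J\setminus J_0$. Since $m$ is even,

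$$c=\Delta^mY=\alpha^{-m}Y>0\quad\text{on }J_0 .$$

So (3) holds, and $K^{-1}V=g-c$ by Lemma 2.1. For every $f$ with $D_mf=g$ we conclude that $\Xi=J$. □

The data in part iii) do not depend on $\alpha$. For $\alpha=0$ the same $V$ solves the problem with $Z=V$, and $u$ has at most $2m$ knots. So the loss of sparsity is caused by the gradient term. The new entries of $c$ decay exponentially away from the knots of $f$, at the rate $\mu$ given by $\cosh\mu=1+1/(2\alpha)$.

For $m=2$, the order emphasized in [4], a short description of $u$ survives if exponential pieces are admitted.

**Corollary 2.9** *Let $m=2$ and $\alpha>0$, and let $f$ have at most $s\ge1$ knots. Then $\Xi$ is a union of at most $3s$ intervals on which $c$ has constant sign. If $[x,x']$ is one of them, then $f-u$ is a linear combination of $e^{\mu i}$ and $e^{-\mu i}$ for $i\in[x+1,x'+1]$.*

**Proof.** By Lemma 2.2 ii), $J\setminus\operatorname{supp}g$ splits into at most $2s$ intervals on which $c$ has constant sign. By Lemma 2.2 iii), the knots in each of them form an interval. At most $s$ further knots lie in $\operatorname{supp}g$. On $[x,x']$ the vector $V$ is constant, so $(1-\alpha\Delta)(f-u)=D_2^TV=0$ on $[x+2,x']$. Solving this recurrence gives the last assertion. □

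## 3 Fitting terms of higher order

### 3.1 Discrete setting

Let $p$ be a real polynomial of degree $r\ge1$ with $p(0)=1$ and $p>0$ on $[0,4]$. We now minimize (2) with the positive definite matrix

$$A:=p(D_1^TD_1).$$

For $p(t)=1+\alpha t$ this is the setting of Section 2. The quantities $K$, $V$, $U$, $\kappa$ and $\sigma$ are defined as before. In this section all constants may depend on $m$ and $p$.

The potential $Z$ is now the $2N$-periodic solution of $p(-\Delta)Z=V$. The inverse of $p(-\Delta)$ is a convolution with a summable kernel, so $|Z|\le C$. The first part of the proof of Lemma 2.1 applies without change. Hence $(-\Delta)^mZ=g-c$ on $J$, and (6) remains valid. Applied to $U$, extended as in (4), the same argument gives

$$(-\Delta)^mU=p(-\Delta)c\quad\text{on }[r,M-1-r].$$

Away from the boundary, $U$ is thus a discrete spline of order $2m$ with defect $2r+1$ and knots $\Xi$. For $r=1$ this is the interior part of [4, Theorem 2.5].

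The bound $|Z|<1$ may fail. To replace it, we factor

$$p(t)=q(t)\prod_{i=1}^l(1+\alpha_it),\qquad\alpha_i>0,\qquad q>0\ \text{ on }(-\infty,0].$$

The inverse of $\prod_i(1-\alpha_i\Delta)$ is the convolution with an even summable kernel $\Gamma\ge0$. If $l\ge1$, then $\Gamma>0$.

Pólya's theorem [7, Theorem 56] states that if a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^k$ has only positive coefficients for all large $k$. We apply it to $z^{\deg q}q(2-z-z^{-1})$. This gives an operator $E:=(1+\Delta/4)^{k}$ such that

$$P:=E\,q(-\Delta)$$

is a symmetric average over $[j-n,j+n]$ with positive weights, for some $n\ge m$. For $Y:=1-Z$ we obtain

$$PY=E\big(\Gamma*(1-V)\big)\ge0\quad\text{on }\mathbb Z.\tag{16}$$

The use of positive characteristic roots to decide whether a difference equation has solutions of one sign is familiar from oscillation theory [6].

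### 3.2 Sign changes and number of knots

**Lemma 3.1** *Let $m\ge3$, and let $g$ have constant sign on an interval $I\subset J$. Then $|DV|\le C/d$ and $|V-Z|\le C/d^2$ on $I$.*

**Proof.** We follow the proof of Lemma 2.3, with $g\ge0$ on $I$, $y=V-1$ and $w=D^mZ$. Now put

$$a:=\max\{1,[Z]_0,\dots,[Z]_{m-1}\},\qquad b^2:=\max_{j\in I}d(j)^{2m-1}\sum_{B_j}w^2 .$$

Inequality (7) and Step 1 for $Z$ are unchanged.

Let $d=d(j)\ge100(m+r)$, and use (10) with $\eta=\zeta^2$, where $\zeta:=\chi((\cdot-j)/d)$. For $k<m$ we have $|D^ky|\le Cad^{-k}$ on the supports. These terms therefore contribute at most $Cad^{1/2-m}\|w\|$ in modulus. With $\tilde\zeta:=\zeta(\cdot+m)$, the term $k=m$ is

$$\sum\tilde\zeta^2w\;p(-\Delta)w\ \ge\ \sum\tilde\zeta w\;p(-\Delta)(\tilde\zeta w)-\frac Cd\|w\|^2\ \ge\ \Big(\min_{[0,4]}p\Big)\sum_{B_j}w^2-\frac Cd\|w\|^2 .$$

Here the first inequality uses $|D\zeta|\le C/d$, and the second uses Parseval's identity. As $\|w\|\le Cbd^{1/2-m}$, we get

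$$d^{2m-1}\sum_{B_j}w^2\le C\big(ab+b^2/d\big).$$

For $d$ above a suitable constant, the right side is at most $Cab+b^2/2$. For smaller $d$, the left side is bounded. Hence $b\le Ca$, and Step 1 gives $a\le C$.

Finally, $DV$ is a fixed linear combination of shifts of $DZ$. Since $p(0)=1$, the sequence $V-Z$ is a fixed linear combination of shifts of $D^2Z$. □

**Lemma 3.2** *Let $m\ge3$ be odd. An interval $I\subset J$ on which $g=0$ and $c$ has constant sign contains at most $C$ knots of $u$.*

**Proof.** Assume $c\ge0$ on $I$. Then $D^{2m}Y=-c(\cdot+m)\le0$ on $I-m$. Between values of opposite sign, a sequence has a difference of the corresponding sign. Hence $D^kY$ has at most $2m-k$ sign changes on $I-m$. We can therefore split $I-m$ into a bounded number of intervals on which each of $Y,DY,\dots,D^{2m}Y$ has constant sign. It suffices to show that $c(j)=0$ if $[j-d,j+d]$ lies in one of them, where $d\ge n$ is a large constant.

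If $Y\le0$ on this interval, then (16) forces $Y=0$ on $[j-n,j+n]$. Hence $c(j)=0$.

Let $Y\ge0$ on the interval. Since $D^{2m}Y\le0$, there is an even $k\le2m-2$ with $D^kY\ge0\ge D^{k+2}Y$ on it. Call a sequence $\psi$ *flat* on a set if $\max|\psi|\le C\min|\psi|$ there, with $C$ depending only on $m$. The nonnegative concave sequence $D^kY$ is flat on $|i-j|\le d/2$.

Suppose that $\psi$ and $D\psi$ have constant sign on $|i-j|\le R$, where $R\ge4$, and that $D\psi$ is flat there. On $|i-j|\le R/2$ we then have $|\psi|\ge\frac R4\min|D\psi|$, while $\psi$ oscillates by at most $R\max|D\psi|$. So $\psi$ is flat on this smaller set. Applying this $k$ times shows that $Y$ is flat on $|i-j|\le R:=4^{-m}d$.

Lemma A.1 ii), for differences of order $2m$, now gives $|D^2Y(i)|\le Cd^{-2}Y(j)$ for $|i-j|\le R/4$. For large $d$ we obtain

$$1-V(j)=p(-\Delta)Y(j)\ge(1-Cd^{-2})Y(j)\ge Y(j)/2 .$$

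If $c(j)>0$, then $V(j)=1$ and so $Y(j)=0$. By flatness $Y$ vanishes on $[j-m,j+m]$. This gives $c(j)=0$, a contradiction. □

**Theorem 3.3** *Let $p$ be as in Subsection 3.1, and let $2\le s\le N-m$. With constants depending on $m$ and $p$, the following holds.*

i) *For $m\ge3$ we have $\sigma(N,s)\asymp s\log(2+N/s)$.*

ii) *For odd $m\ge3$ we have $\kappa(N,s)\asymp s\log(2+N/s)$.*

iii) *If $m$ is even and $p$ has a negative real zero, then $\kappa(N,s)\ge N-C$ for all $s\ge C$.*

**Proof.** i) Lemma 3.1 gives (11), and the upper bound follows as in Theorem 2.6. The proof of Lemma 2.5 uses only (3) and the stated hypotheses, so the lemma remains valid. For the lower bound we take the data from the proof of Theorem 2.6, with large constants $G$ and $R$. By Lemma 3.1, $|V-Z|\le1/2$ for $|j-z|\le T/2$. Lemma 2.5 with $\varphi=Z$ then yields (13).

ii) Repeat the proof of Theorem 2.8 ii), using i) and Lemma 3.2.

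iii) We may assume that $N$ is large. Here $l\ge1$, so $\Gamma>0$. For large $j$, the sequence $\Gamma$ is a decaying solution of a linear recurrence whose characteristic roots are positive. Hence $\Gamma(j)=(a+o(1))j^\nu\rho^j$ as $j\to\infty$, with $a>0$, $\nu\ge0$ and $0<\rho<1$. It follows that $\Delta^m\Gamma(j)/\Gamma(j)\to(\rho+\rho^{-1}-2)^m>0$. As $\Gamma$ is even, $\Delta^m\Gamma(j)>0$ for all $|j|\ge C$.

Let $\Theta$ be the indicator function of $[-m-n,n-1]+N\mathbb Z$, and put $V:=1-P\Theta$. Then $0\le V\le1$, and $V$ satisfies (4) because $m$ is even. For its potential we have $Y=1-Z=\Gamma*(E\Theta)$.

Let $J_0$ be the set of $j\in J$ whose distance from $\operatorname{supp}\Theta$ exceeds a suitable constant. Then $\#(J\setminus J_0)\le C$, and on $J_0$ we have

$$V=1,\qquad\Delta^mY=(\Delta^m\Gamma)*(E\Theta)>0 .$$

Put $c:=\Delta^mY$ on $J_0$ and $c:=0$ on $J\setminus J_0$. Put $g:=c+(-\Delta)^mZ=c-\Delta^mY$ on $J$. Then (3) holds, $K^{-1}V=g-c$, and $g$ vanishes on $J_0$. So data with at most $C$ knots produce $\Xi=J_0$. □

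Part iii) applies, for example, to every $p$ of odd degree with nonnegative coefficients. For even $m$, we have not determined $\kappa(N,s)$ when $p$ has no negative zero, or when $s$ lies below the thresholds in Theorems 2.8 iii) and 3.3 iii).

## A Appendix

**Lemma A.1** *Let $0\le k<n$, and let $\varphi$ be a sequence on $\mathbb Z$. With constants depending only on $n$, the following holds.*

i) *For every integer $h\ge1$,*

$$|D^k\varphi(j)|\le C\Big(h^{-k}\max_{j\le i\le j+nh}|\varphi(i)|+h^{n-1-k}\sum_{i=j}^{j+nh}|D^n\varphi(i)|\Big).$$

ii) *Let $R\ge16n$. Assume that $|\varphi|\le H$ on $|i-j|\le R$ and that $D^n\varphi$ has constant sign on $|i-j|\le3R/4$. Then $|D^k\varphi(i)|\le CHR^{-k}$ for $|i-j|\le R/4$.*

**Proof.** i) For integers $t\ge0$, Newton's formula reads

$$\varphi(j+t)=\pi(t)+\sum_{i=0}^{t-n}\binom{t-i-1}{n-1}D^n\varphi(j+i),\qquad\pi(t):=\sum_{l<n}\binom tlD^l\varphi(j).$$

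So at $t=0,h,\dots,(n-1)h$ we have $|\pi(t)|\le H':=\max|\varphi|+(nh)^{n-1}\sum|D^n\varphi|$, where maximum and sum are taken over $[j,j+nh]$. Lagrange interpolation gives $|\pi^{(k)}(t)|\le CH'h^{-k}$ for real $0\le t\le nh$. Finally, $D^k\varphi(j)=\pi^{(k)}(\xi)$ for some real $\xi$ with $0\le\xi\le k$.

ii) With $\eta:=\chi((\cdot-j)/R)$ we have

$$\sum_{|i-j|\le0.6R}|D^n\varphi(i)|\le\Big|\sum\eta\,D^n\varphi\Big|=\Big|\sum\varphi\,(D^*)^n\eta\Big|\le CHR^{1-n}.$$

Now apply i) at the point $i$ with $h:=\lfloor R/(4n)\rfloor$. □

**Lemma A.2** *Let $n\ge1$, and let $x_0<\dots<x_n$ be integers with*

$$(-1)^{n-i}\big(\varphi(x_i)-\varphi(x_{i-1})\big)\ge0\qquad(i=1,\dots,n).$$

*Then $D^n\varphi(j)\ge0$ for some $j\in[x_0,x_n-n]$. If all the assumed inequalities are strict, then so is the conclusion.*

**Proof.** There are points $\xi_i\in[x_{i-1},x_i)$ with $(-1)^{n-i}D\varphi(\xi_i)\ge0$, and with strict inequality in the strict case. For $n=1$ this is the assertion. For $n>1$, the sequence $D\varphi$ and the points $\xi_1<\dots<\xi_n\le x_n-1$ satisfy the hypothesis for $n-1$. The result follows by induction. □
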